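\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Instance-Optimal Differentially Private Truncation of Unbounded Data via Public Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbounded data are usually made private by truncating each record and adding Gaussian noise. We prove that, with the right truncation, this recipe is optimal for every distribution. Let the public population $P$ be any distribution on $\R^d$ with a finite mean, and let the density ratio of the private population to $P$ lie in $[1-\kappa,1+\kappa]$, with $\kappa\le 1/2$. For all $n$, $d$ and $\mu\le1$, some truncation estimates the private mean within a factor $10$ of the minimax error of all $\mu$-Gaussian differentially private estimators, including biased ones that know $P$. The optimal error is given, up to a constant, by a convex program. For $\kappa=1/2$, we learn a truncation that is optimal up to a universal constant from $O(dn\mu)$ public samples, without tuning or tail assumptions, and we show that this many are needed in general. The shape of the truncation matters: radial truncation after the best linear transformation can lose a factor of order $\sqrt d$. Finally, we extend the optimality theorem to ridge regression with arbitrary design and to generalized linear models with stable Hessians, at the price of doubling $\kappa$ in the lower bound.
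\end{abstract}

\section{Introduction}
Differential privacy (DP; \cite{DMNS}) limits the influence of any one record on a published statistic. Its Gaussian form (GDP; \cite{DRS}) is most often obtained by adding Gaussian noise to an average of bounded vectors. Unbounded records must therefore be truncated, and the analyst must trade truncation bias against noise. Public data can guide this choice \cite{BKS}. Cao, Bi and Zhang \cite{CBZ} proposed Public-moment-guided Truncation (PMT), which whitens the records by a public second-moment matrix and shrinks them radially into a ball. They proved upper bounds for regression with sub-Gaussian data, using a radius at which, with high probability, no record is altered. This leaves open how to truncate when records must be altered, and whether an entirely different private estimator could do better.

Several partial answers are known. Truncation attains worst-case rates over moment classes \cite{BD,KSU}. For scalar sums, simple tests and one-dimensional parameters there are distribution-specific results \cite{AKMV,CKMSU,MSU}. In high dimension, Huang, Liang and Yi \cite{HLY} compete with a dataset-specific benchmark, with a ratio that grows like $\sqrt d$. For Gaussian-like data with known covariance, rescaling before truncation is optimal up to logarithms \cite{PLAN,DJYZZ}, and the same error is impossible when the covariance is unknown \cite{GLSUZ}. On bounded domains, mechanisms built on correlated Gaussian noise are worst-case optimal up to polylogarithmic factors \cite{NTZ} or for large samples \cite{ENU}. The closest result is that of Nikolov and Tang \cite{NT}, who prove that such noise is nearly optimal at every input among \emph{unbiased} mechanisms. Unbiasedness excludes the trade-off on which truncation rests. To our knowledge, the optimal error among all estimators had not been determined for general distributions in high dimension.

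In this paper, we determine it up to a universal constant. We measure the minimax error over populations whose density ratio to a public population is close to one. Feldman, McMillan, Sivakumar and Talwar \cite{FMST} introduced this benchmark for Wasserstein density estimation and attained it there, up to polylogarithmic factors, without public data. Our contributions are the following.
\begin{itemize}
\item \textbf{Optimality for every distribution.} One truncated average with Gaussian noise is within a factor $10$ of the best GDP estimator (Theorem \ref{thm:main}). The result holds at every sample size, in every dimension, and assumes only a finite mean.
\item \textbf{The number of public samples.} An explicit algorithm learns a near-optimal truncation from $O(dn\mu)$ public samples (Theorem \ref{thm:learn}). This order cannot be improved, even if the exact second-moment matrix is public (Theorem \ref{thm:public}).
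\item \textbf{Suboptimality of radial truncation.} No choice of transformation and radius makes radial truncation optimal. It can lose a factor of order $\sqrt d$ (Theorem \ref{thm:radial}).
\item \textbf{Applications in regression.} Newton steps with a public Hessian and optimally truncated gradients are near-optimal for ridge regression under every distribution with finite second moments (Theorem \ref{thm:ridge}), and for generalized linear models under a Hessian assumption (Theorem \ref{thm:glm}).
\end{itemize}

The main proof turns an arbitrary private estimator into a truncation, by averaging its influence function over a prior chosen by duality. Its integration by parts comes from fingerprinting and score attacks \cite{BUV,CWZ}, which Lyu and Talwar \cite{LT} adapted to the geometry of a query set. Its use of the $\chi^2$ divergence to produce an ellipsoid comes from \cite{ENU,NT}, and its factorization lemma is of Grothendieck--Pietsch type \cite{Pisier}. Bounded-influence estimation \cite{Hampel} and the near-minimaxity of linear estimators \cite{DLM} are non-private precedents. The learning algorithm uses the barrier potential of \cite{BSS,ALO}.

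\section{Preliminaries and Motivation}
We write $\|\cdot\|$ for the Euclidean or operator norm. The symbols $C$ and $\lesssim$ refer to universal constants.

\subsection{Background of Privacy}
\begin{defn}[Gaussian differential privacy \cite{DRS}]
A mechanism $M$ is $\mu$-GDP if, for all datasets $Z,Z'$ differing in one record, testing $M(Z)$ against $M(Z')$ is at least as hard, at every level, as testing $\cN(0,1)$ against $\cN(\mu,1)$.
\end{defn}
We use three standard facts \cite{DRS}.
\begin{enumerate}
\item Adding $\cN(0,\Gamma)$ to a statistic is $\mu$-GDP if changing one record moves the statistic by a vector $\mu\Gamma^{1/2}v$ with $\|v\|\le1$.
\item The guarantee is preserved by post-processing, by data-independent mixing, and by running $\mu$-GDP mechanisms adaptively on disjoint blocks of records.
\item On datasets differing in one record, the output laws have $\chi^2$ divergence at most $e^{\mu^2}-1$. On datasets differing in $k$ records, they have Kullback--Leibler divergence at most $k^2\mu^2/2$.
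\end{enumerate}
Throughout, $0<\mu\le1$ and
\[N=n\mu/2.\]
Privacy is required on all datasets, and only for the private records.

\subsection{Problems and Motivation}
Let $P$ be the public population on a space $\mathcal Z$, and let $x:\mathcal Z\to\R^d$ be $P$-integrable. The vector $x(z)$ may be the record itself, its outer product, a list of queries, or a gradient. The private records $Z_1,\dots,Z_n$ are i.i.d.\ from an unknown member of
\[\cQ_\kappa(P)=\{Q:\ |dQ/dP-1|\le\kappa\},\qquad 0<\kappa\le1/2.\]
Thus $P$ describes the shape and tails of the private population, but does not determine its mean. The benchmark is
\[\cR_\kappa(x;P)=\inf_{M\ \mu\text{-GDP}}\ \sup_{Q\in\cQ_\kappa(P)}\big(\E\|M(Z_1,\dots,Z_n)-\E_Qx\|^2\big)^{1/2}.\]
The competing mechanisms know $P$ and may be biased, iterative or computationally unbounded. Any Mahalanobis loss is covered by transforming $x$. Our first question is:
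\begin{center}\textit{Does some truncation attain this benchmark, whatever $P$ is?}\end{center}
In practice $P$ is seen only through a sample, which raises the second question:
\begin{center}\textit{How much public data does it take to find that truncation?}\end{center}

\section{Optimal Truncation}
\subsection{Optimality for Every Distribution}
\begin{defn}[Truncation]
A truncation is a measurable map $\psi:\mathcal Z\to\R^d$ together with a matrix $\Gamma\succeq0$ such that $\psi(z)\psi(z)^T\preceq N^2\Gamma$ for all $z$. Equivalently, $\psi$ takes values in the ellipsoid $\{N\Gamma^{1/2}v:\|v\|\le1\}$.
\end{defn}
Each truncation defines the estimator
\begin{equation}\label{eq:est}
\hat\theta=\E_P[x-\psi]+\frac1n\sum_{i=1}^n\psi(Z_i)+\cN(0,\Gamma).
\end{equation}
For $f\in L^1(P;\R^d)$, let $\omega(f)=\sup_{\|v\|=1}\E_P|\ip vf|$, and put
\begin{equation}\label{eq:U}
J_\kappa(f;\psi,\Gamma)=\Big(\kappa^2\omega(f-\psi)^2+\frac{\E_P\|\psi\|^2}{n}+\Tr\Gamma\Big)^{1/2},\qquad
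U_\kappa(f)=\inf_{(\psi,\Gamma)}J_\kappa(f;\psi,\Gamma).
\end{equation}
The three terms account for truncation bias, sampling error and privacy noise. Minimizing $J_\kappa^2$ over truncations is a convex program.

\begin{thm}[Optimality of truncation]\label{thm:main}
Let $P$, $x$, $n$ and $d$ be arbitrary, with $x$ integrable, $\mu\le1$ and $\kappa\le1/2$.

\textbf{1. Upper bound.} The estimator \eqref{eq:est} is $\mu$-GDP. For every $c\in\R^d$ and $Q\in\cQ_\kappa(P)$, its root mean squared error is at most $\sqrt{3/2}\,J_\kappa(x-c;\psi,\Gamma)$.

\textbf{2. Lower bound.} $\cR_\kappa(x;P)\ge U_\kappa(x-\E_Px)/8$.

Consequently, a truncation within $2\%$ of the infimum $U_\kappa(x-\E_Px)$ has error at most $10\,\cR_\kappa(x;P)$.
\end{thm}

\begin{rem}\label{rem:approx}
The lower bound uses only the $\chi^2$ inequality, so it also holds under $\mu^2/2$-zero-concentrated DP \cite{BS}. With $\mu=\epsilon$ and a different constant, it holds under $(\epsilon,\delta)$-DP for $\epsilon\le1$ and $\delta\le n^{-2}$ (Appendix \ref{app:main}). In that setting truncation is therefore optimal within a factor $O(\sqrt{\log(2/\delta)})$.
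\end{rem}

\subsection{Learning the Truncation from Public Samples}
For $\Gamma\succ0$ with $\Tr\Gamma=1$, define
\begin{equation}\label{eq:proj}
\Pi_\Gamma(y)=\arg\min\Big\{\|\Gamma^{1/2}(y-\psi)\|+\frac{\|\psi\|^2}{2n}:\ \psi^T\Gamma^{-1}\psi\le N^2\Big\}.
\end{equation}
Unlike radial truncation, this map can remove some components of a record while nearly preserving others. Algorithm \ref{alg:PST} enlarges the ellipsoid in the directions where public records are truncated. We identify each record with its vector $x(z)$ and use the convention $0/0=0$.

\begin{algorithm}[h]
\caption{Public-Sample-guided Truncation (PST)}\label{alg:PST}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Private records $x_1,\dots,x_n$, public records $\upsilon_1,\dots,\upsilon_{3T}$, and $\mu$.
\STATE {\bfseries Center:} Let $D$ be a smallest closed ball that is centered at one of $\upsilon_1,\dots,\upsilon_T$ and contains at least half of them. Let $c$ be the average of those $\upsilon_{T+1},\dots,\upsilon_{2T}$ that lie in $D$. Put $y_t=\upsilon_{2T+t}-c$.
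\STATE {\bfseries Range:} Let $\rho\ge0$ be least such that at most $T/N$ of the $y_t$ have $\|y_t\|>\rho$. If $\rho=0$, output $c$ and stop.
\FOR{the powers of two $s\ge\rho/(3N\sqrt d)$, in increasing order}
\STATE $A\leftarrow0$.
\FOR{$t=1,\dots,T$}
\STATE Put $y=y_t/s$ and $\Gamma_t=(\alpha I-A)^{-2}$, where $\alpha>\lambda_{\max}(A)$ makes $\Tr\Gamma_t=1$.
\STATE If $y^T(\Gamma_t+I/d)y>9N^2$, skip the rest of round $t$.
\STATE Put $\psi_t=\Pi_{\Gamma_t}(y)$ and $r_t=y-\psi_t$. Put $\phi_t=\Gamma_tr_t/\|\Gamma_t^{1/2}r_t\|$ if $r_t\ne0$, and $\phi_t=\psi_t/n$ otherwise. Put $e_t=N(\phi_t-\psi_t/n)$.
\STATE $A\leftarrow A+\dfrac{S_t}{12N\sqrt d}$, where $S_t=\dfrac{r_tr_t^T}{\|\Gamma_t^{1/2}r_t\|}+\dfrac{e_te_t^T}{\|\Gamma_t^{1/2}e_t\|}$.
\ENDFOR
\STATE Accept $s$ and leave the loop if at most $T/N$ rounds were skipped and the kept rounds satisfy $\sum_t\ip{\phi_t}{y_t/s}\le4T$.
\ENDFOR
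\STATE {\bfseries Truncation:} $\hat\psi(y)=\frac sT\sum_{t=1}^T\Pi_{\Gamma_t}(y/s)$ and $\hat\Gamma=\frac{s^2}T\sum_{t=1}^T\Gamma_t$.
\STATE {\bfseries Output:} $\hat\theta=c+\frac1n\sum_{i=1}^n\hat\psi(x_i-c)+\cN(0,\hat\Gamma)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[PST]\label{thm:learn}
Let $N\ge1$ and $0<\eta<1$. Algorithm \ref{alg:PST} is $\mu$-GDP and tries $O(\log(2dN))$ scales. Suppose the public records are i.i.d.\ from $P$ and $T\ge CdN\log(2/\eta)$. Then, with probability at least $1-\eta$ over them, for every $K\ge1$ and every $Q$ with $dQ/dP\le K$,
\[\big(\E\|\hat\theta-\E_Qx\|^2\big)^{1/2}\le CK\,\cR_{1/2}(x;P).\]
The expectation is over the private records and the noise.
\end{thm}

Each round needs one eigendecomposition and one solution of the convex problem \eqref{eq:proj}. PMT needs only $O(d)$ public records for sub-Gaussian data \cite{CBZ}. The next theorem shows that optimality for all distributions costs the additional factor $N$.

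\begin{thm}[Necessary public data]\label{thm:public}
Let $K\ge1$, $d\ge200K^2$, $N\ge2K$ and $m\le dN/(24K^3)$. Consider any $\mu$-GDP estimator that receives $m$ public and $n$ private records from $P$, and also the exact matrix $\E_Pxx^T$. There is a distribution $P$ on $\R^d$ for which, with probability at least $1/2$,
\[\|\hat\theta-\E_Px\|\ge\tfrac14\sqrt K\,\cR_{1/2}(x;P)>0.\]
\end{thm}

\subsection{Comparison with Radial Truncation}
Call a truncation on $\R^d$ \emph{radial} if $\psi(x)=w(x)Lx$ for a matrix $L$ and an even function $w\ge0$. This covers every procedure that applies a linear map, then clips, normalizes or discards records according to their length, and applies a second linear map. PMT followed by the inverse transformation has $L=I$ and $w(x)=\min\{1,R/\|\hat\Sigma^{-1/2}x\|\}$.

\begin{thm}[Radial truncation is suboptimal]\label{thm:radial}
For infinitely many $d$, there are $n$, $\mu$ and a symmetric distribution $P$ on $\R^d$ with the following property. For every radial truncation, the estimator \eqref{eq:est}, with any constant added, has worst-case error at least $C^{-1}\sqrt d\;\cR_{1/2}(x;P)$ over $\cQ_{1/2}(P)$. With $\mu=1$, the same holds with $d^{1/6}$ in place of $\sqrt d$.
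\end{thm}

\section{Application to Penalized Regression}
Let $z=(A,Y)\in\R^d\times\R$ have finite second moments under $P$. We do not assume a linear model. For $\lambda\ge0$, the ridge loss is
\[\ell_\beta(z)=\tfrac12(Y-A^T\beta)^2+\tfrac\lambda2\|\beta\|^2.\]
Let $\beta(Q)$ minimize $\mathcal L_Q(\beta)=\E_Q\ell_\beta$, and assume that the public Hessian $H=\nabla^2\mathcal L_P(\beta(P))$ is positive definite. The error of an estimator is $(\E\|H^{1/2}(\hat\beta-\beta(Q))\|^2)^{1/2}$, whose square is comparable to the excess risk. Define
\[s_\beta=H^{-1/2}\nabla\ell_\beta,\qquad \mathcal B_\kappa=\{\beta(Q):Q\in\cQ_\kappa(P)\},\qquad t_\kappa=\sup_{\beta\in\mathcal B_\kappa}U_\kappa(s_\beta).\]

\begin{algorithm}[h]
\caption{Differentially Private Truncated Newton Regression (DP-TNR)}\label{alg:TNR}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Private records, $P$, $\kappa$ and $\mu$. All distances use the norm $\|H^{1/2}\cdot\|$.
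\STATE Put $\beta_0=\beta(P)$. If $t_\kappa=0$, output $\beta_0$. Otherwise fix a finite $t_\kappa$-net inside $\mathcal B_\kappa$.
\FOR{$k=1,\dots,K=\lfloor\log_2(n+1)\rfloor$}
\STATE {\bfseries Gaussian mechanism:} From $2^{k-1}$ fresh records, compute the estimate $\hat g_k$ of $\E_Qs_{\beta_{k-1}}$ in \eqref{eq:est}, using a truncation within $2\%$ of the infimum \eqref{eq:U} for that sample size.
\STATE {\bfseries Newton update:} Let $\beta_k$ be a net point nearest to $\beta_{k-1}-H^{-1/2}\hat g_k$.
\ENDFOR
\STATE {\bfseries Output:} $\beta_K$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Ridge regression]\label{thm:ridge}
Let $\kappa\le1/8$. Algorithm \ref{alg:TNR} is $\mu$-GDP and has error at most $24\,t_\kappa$ for every $Q\in\cQ_\kappa(P)$. Every $\mu$-GDP estimator has worst-case error at least $t_\kappa/1200$ over $\cQ_{2\kappa}(P)$.
\end{thm}

\begin{rem}
The algorithm never inverts a noisy matrix, so it does not need the condition $n\mu\gtrsim d^{3/2}$ of \cite{CBZ}. Unlike Algorithm \ref{alg:PST}, it uses $P$ itself, and we make no claim about its running time.
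\end{rem}

\section{Application to Generalized Linear Models}
Now let $\ell_\beta(z)=b(A^T\beta)-YA^T\beta+\frac\lambda2\|\beta\|^2$, with $b$ convex and twice continuously differentiable. Assume that for $Q\in\cQ_{2\kappa}(P)$ the loss $\mathcal L_Q$ can be differentiated twice under the expectation and has a unique minimizer. Define $H\succ0$, $s_\beta$, $\mathcal B_\kappa$ and $t_\kappa$ as above. We impose the Hessian assumption
\begin{equation}\label{eq:hess}
\|H^{-1/2}\nabla^2\mathcal L_Q(\beta)H^{-1/2}-I\|\le\tfrac1{41}\qquad\text{for }Q\in\cQ_{2\kappa}(P),\ \beta\in\operatorname{conv}\mathcal B_{2\kappa}.
\end{equation}

\begin{thm}[Generalized linear models]\label{thm:glm}
If $\kappa\le1/8$ and \eqref{eq:hess} holds, then both conclusions of Theorem \ref{thm:ridge} hold.
\end{thm}

\begin{rem}
For logistic regression, put $L=\sup_{\|v\|=1}\E_P|\ip v{H^{-1/2}A}|^3$ and $\sigma=\omega(s_{\beta(P)})$. Then \eqref{eq:hess} holds whenever $\kappa(2+L\sigma)\le1/41$. Indeed, $|b'''|\le1/10$ and H\"older's inequality bound its left side by $\kappa(2+L\sigma)$ on the ball $\|H^{1/2}(\beta-\beta(P))\|\le4\kappa\sigma$. Since $\|\E_Qs_{\beta(P)}\|\le2\kappa\sigma$, convexity places $\beta(Q)$ in this ball.
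\end{rem}

\section{Conclusion}
When a related public population is available, truncation with Gaussian noise estimates a mean as well as any GDP method, up to a constant. For general distributions, neither second moments nor radial truncation suffice to achieve this. The required number of public records is of order $dn\mu$. Our results concern Euclidean losses and bounded density ratios. Three questions remain: the corresponding theory for the operator and maximum norms, regression bounds with the same radius on both sides, and a version of Algorithm \ref{alg:TNR} that uses finitely many public records.

\appendix
\section{Useful Tools}
The following lemmas are proved in Appendix \ref{app:lemmas}.

\begin{lem}[Basic properties]\label{lem:basic}
Let $f\in L^1(P;\R^d)$.
\begin{enumerate}
\item[(a)] For $W\succeq0$, $\E_P\|W^{1/2}f\|\le\sqrt{(\pi/2)\Tr W}\,\omega(f)$.
\item[(b)] $U_\kappa$ is a seminorm, and $U_\kappa(f)\le\kappa\omega(f)\le(1+\kappa\min\{N,\sqrt n\})U_\kappa(f)$.
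\item[(c)] Replacing $n$ by $n'\le n$, with $\mu$ fixed, multiplies $U_\kappa(f)$ by at most $n/n'$.
\end{enumerate}
\end{lem}

\begin{lem}[Factorization]\label{lem:factor}
Suppose $\phi\in L^\infty(P;\R^d)$ satisfies $\E_P\ip\phi f\le\kappa\omega(f)$ for all $f\in L^1(P;\R^d)$. Then $\phi=\kappa\Lambda a$ almost surely, where $\Lambda$ is a $d\times(d+1)$ matrix with $\|\Lambda\|_F\le1$ and $a$ is a measurable map into the unit sphere of $\R^{d+1}$.
\end{lem}

\begin{lem}[Barrier bound \cite{BSS,ALO}]\label{lem:barrier}
Let $\gamma>0$, $S_t\succeq0$, $A_t=\gamma\sum_{j<t}S_j$, and $\Gamma_t=(\alpha_tI-A_t)^{-2}$, where $\alpha_t>\lambda_{\max}(A_t)$ makes $\Tr\Gamma_t=1$. If $\gamma\Tr(\Gamma_t^{1/2}S_t)\le1/2$ for all $t$, then
\[\lambda_{\max}\Big(\sum_tS_t\Big)\le2\sum_t\Tr(\Gamma_tS_t)+2\sqrt d/\gamma.\]
\end{lem}

\begin{lem}[Adapted Chernoff bound]\label{lem:mart}
Let $X_1,\dots,X_T\in[0,L]$ be adapted, with conditional means $m_t$ given the past. With probability at least $1-2e^{-h}$, both $\sum X_t\le2\sum m_t+Lh$ and $\sum m_t\le2\sum X_t+2Lh$.
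\end{lem}

\section{Proofs of the Main Theorems}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{1. Privacy and upper bound.} Changing one record moves the average in \eqref{eq:est} by $(2N/n)\Gamma^{1/2}v=\mu\Gamma^{1/2}v$ with $\|v\|\le1$. Hence the estimator is $\mu$-GDP. Write $dQ/dP=1+h$, so that $|h|\le\kappa$ and $\E_Ph=0$. The bias is $-\E_P[h(x-c-\psi)]$, of norm at most $\kappa\omega(x-c-\psi)$. The variance is at most $(1+\kappa)\E_P\|\psi\|^2/n+\Tr\Gamma$. This proves part 1.

\medskip\noindent\textbf{2. The prior.} For part 2, translate so that $\E_Px=0$, and write $U=U_\kappa$. By Lemma \ref{lem:basic}(b), $U$ is a continuous seminorm on $L^1$. The Hahn--Banach theorem gives $\phi\in L^\infty$ with
\begin{equation}\label{eq:HB}
\E_P\ip\phi x=U(x),\qquad \E_P\ip\phi f\le U(f)\le\kappa\omega(f)\quad\text{for all }f.
\end{equation}
Write $\phi=\kappa\Lambda a$ as in Lemma \ref{lem:factor}. For $g\in\R^{d+1}$, define $Q_g\in\cQ_\kappa(P)$ by the density
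\[q_g(z)=1+\frac\kappa2\big(\sin\ip{a(z)}g-\E_P\sin\ip ag\big).\]
Put $\theta(g)=\E_{Q_g}x$, and draw $g\sim\cN(0,I)$.

Let $M$ be $\mu$-GDP with worst-case error $R<\infty$. Let $F(g)$ and $\Sigma_g$ be the mean and covariance of its output under $Q_g^n$. Set
\[B^2=\E_g\|F(g)-\theta(g)\|^2,\qquad V^2=\E_g\Tr\Sigma_g,\qquad\text{so that } B^2+V^2\le R^2.\]

\noindent\textbf{3. The influence function.} Let $m_i(z;g)$ be the mean output when $Z_i=z$ and the other records are drawn from $Q_g$. Define
\[I_g(z)=\sum_{i=1}^n\big(m_i(z;g)-\E_Pm_i(\cdot\,;g)\big),\qquad \psi(z)=\E_g\big[\cos\ip{a(z)}g\;I_g(z)\big].\]
We have $F(g)=\int\E[M\mid z_1,\dots,z_n]\prod_iq_g(z_i)\,dP^n$. The conditional mean is $P^n$-integrable, and $q_g$ and its gradient are bounded. Thus $F$ and $\theta$ are bounded and have bounded derivatives. The product rule and $\E_Px=0$ give the Jacobian
\[D(F-\theta)(g)=\frac\kappa2\,\E_P\big[\cos\ip ag\,(I_g-x)\,a^T\big].\]
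Since $\|a(z)\|=1$, we have $\E_g\cos\ip{a(z)}g=e^{-1/2}$ for every $z$. Gaussian integration by parts now yields
\[\E_g\ip{F(g)-\theta(g)}{\Lambda g}=\E_g\Tr\big(\Lambda^TD(F-\theta)(g)\big)=\tfrac12\E_P\ip\phi{\psi-e^{-1/2}x}.\]
The left side has absolute value at most $B$, because $\E\|\Lambda g\|^2\le1$. By \eqref{eq:HB},
\begin{equation}\label{eq:key}
e^{-1/2}U(x)\le U(\psi)+2B.
\end{equation}

\noindent\textbf{4. The map $\psi$ is a truncation.} Fix $g$, $i$ and $z$. Let $\nu$ be the output law under $Q_g^n$, and $\nu_z$ the output law with $Z_i$ set to $z$. These are mixtures, with common weights, of output laws on neighboring datasets. Joint convexity gives $\chi^2(\nu_z\|\nu)\le e^{\mu^2}-1\le(e-1)\mu^2$. By Cauchy--Schwarz, for every $v$,
\[\ip v{m_i(z;g)-F(g)}^2\le(e-1)\mu^2\,v^T\Sigma_gv.\]
Centering under $P$ at most doubles the absolute bound. Summing over $i$ and using $2n\mu=4N$, we obtain
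\begin{equation}\label{eq:ell}
I_g(z)I_g(z)^T\preceq16(e-1)N^2\Sigma_g.
\end{equation}
Under $Q_g^n$, the variables $m_i(Z_i;g)-F(g)$ are projections of $M-F(g)$ onto mutually orthogonal subspaces of $L^2$. Since $q_g\ge1/2$, Bessel's inequality gives
\begin{equation}\label{eq:var}
\E_P\|I_g\|^2\le\E_P\Big\|\sum_i(m_i-F)\Big\|^2\le2n\sum_i\E_{Q_g}\|m_i-F\|^2\le2n\Tr\Sigma_g.
\end{equation}
Finally, $\E_g\cos^2\ip ag=(1+e^{-2})/2<0.57$, so $\psi\psi^T\preceq0.57\,\E_gI_gI_g^T$. By \eqref{eq:ell}, $\psi$ is a truncation with $\Gamma=15.7\,\E_g\Sigma_g$. By \eqref{eq:var}, $\E_P\|\psi\|^2/n\le1.14V^2$. Hence $U(\psi)\le\sqrt{17}\,V$, and \eqref{eq:key} gives
\[U(x)\le\sqrt e\,(\sqrt{17}\,V+2B)\le\sqrt{21e}\,R\le8R.\]
The last assertion follows from $1.02\sqrt{3/2}<5/4$. \hfill$\square$

\medskip\noindent\textbf{Proof of Remark \ref{rem:approx}.} Only step 4 changes. The laws $\nu_z$ and $\nu$ are $(\epsilon,\delta)$-indistinguishable. Clip the density of the absolutely continuous part of $\nu_z$ with respect to $\nu$ to $[e^{-\epsilon},e^\epsilon]$. This writes $\nu_z=w\nu+\sigma$, where $|w-1|\le2\epsilon$ and the signed measure $\sigma$ has total variation at most $2\delta$ and satisfies $|\sigma|\le\nu_z+\nu$. Thus
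\[m_i-F=\int(M-F)(w-1)\,d\nu+\int(M-F)\,d\sigma.\]
Split $I_g=I'_g+I''_g$ and $\psi=\psi'+\psi''$ accordingly. The part $I'_g$ satisfies \eqref{eq:ell} with another constant. By Cauchy--Schwarz, the second integral has squared $L^2(Q_g)$ norm at most $4\delta\Tr\Sigma_g$. So $\E_P\|\psi''\|^2\lesssim n^2\delta V^2\le V^2$, which gives $U(\psi'')\lesssim V$. Together with \eqref{eq:var}, it also gives $\E_P\|\psi'\|^2\lesssim nV^2$, so $U(\psi')\lesssim V$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:learn}}
Write $\theta=\E_Px$ and $U=U_{1/2}$. We may assume $U(x-\theta)>0$, since otherwise $x$ is almost surely constant. Put $h=\log(100\cdot5^d/\eta)$. The assumption on $T$ ensures $T\ge24N\max\{d,h\}$.

\medskip\noindent\textbf{1. Privacy and termination.} By Jensen's inequality, $\hat\psi\hat\psi^T\preceq N^2\hat\Gamma$. This truncation and $c$ depend only on public data, so the output is $\mu$-GDP.

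In every kept round, $\|\Gamma_t^{-1/2}\phi_t\|\le1$, and hence $\|\phi_t\|\le1$. If $s\ge\rho$, the points with $\|y_t\|\le\rho$ are kept and contribute at most $1$ each to the acceptance sum. At most $T/N$ other points exist, and each contributes at most $3N$. So every $s\ge\rho$ would be accepted. Points with $\|y_t\|>3N\sqrt d\,s$ are always skipped, so no $s<\rho/(3N\sqrt d)$ would be accepted. When $\rho>0$, the algorithm therefore finds the least acceptable power of two in $O(\log(2dN))$ trials.

\medskip\noindent\textbf{2. The center.} Let $\omega_0=\omega(x-\theta)$. By Lemma \ref{lem:basic}(a) and Markov's inequality, the ball of radius $8\sqrt d\,\omega_0$ about $\theta$ has mass at least $3/4$. The following statements hold together with probability at least $1-\eta/2$. That ball contains at least half of the first $T$ records, so $D$ has radius at most $16\sqrt d\,\omega_0$. Balls have VC dimension $d+1$, so uniform convergence gives $P(D)\ge1/4$. At least $T/8$ of the next $T$ records fall in $D$. By the bounded differences inequality, their average is within $\omega_0$ of $\E_P[x\mid D]$.

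Since $\|\E_P[x\mid D]-\theta\|\le\omega_0/P(D)$, we get $\|c-\theta\|\le5\omega_0$. Let $N_0=\min\{N,\sqrt n\}\ge1$. Lemma \ref{lem:basic}(b) gives $\omega_0\le3N_0U(x-\theta)$. A constant vector $v$ has $U(v)\le\sqrt2\|v\|/N_0$, as the truncation $(v,vv^T/N^2)$ shows. Thus $U(x-c)\le23U(x-\theta)$.

Condition on such a $c$ and write $y=x-c$. There are a power of two $u\lesssim U(x-\theta)$ and a truncation $(\psi^*,\Gamma^*)$ such that
\begin{equation}\label{eq:star}
y=\psi^*+r^*,\qquad\omega(r^*)\le u,\qquad\E_P\|\psi^*\|^2\le nu^2,\qquad\Tr\Gamma^*\le u^2.
\end{equation}
In particular $\|\psi^*\|\le Nu$. So for every event $E$ and unit vector $v$,
\begin{equation}\label{eq:rare}
\E_P\big[|\ip vy|\,1_E\big]\le u\,(1+NP(E)).
\end{equation}

\noindent\textbf{3. A deterministic bound for each pass.} Fix $s$ and rescale so that $s=1$. In this step and the next, sums run over kept rounds. Put
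\[\sigma_t=\Tr(\Gamma_tS_t)=\|\Gamma_t^{1/2}r_t\|+\|\Gamma_t^{1/2}e_t\|,\qquad\bar\sigma=\frac1T\sum\sigma_t,\qquad\bar v=\frac1T\sum\frac{\|\psi_t\|^2}n.\]
If $r_t\ne0$, first-order optimality in \eqref{eq:proj} says that $\psi_t$ maximizes $\ip{e_t}\cdot$ over the ellipsoid. Hence $\ip{e_t/N}{\psi_t}=\|\Gamma_t^{1/2}e_t\|$, and
\begin{equation}\label{eq:id}
\ip{\phi_t}{y_t}=\sigma_t+\|\psi_t\|^2/n.
\end{equation}
If $r_t=0$, then $e_t=0$ and \eqref{eq:id} is immediate. By Cauchy--Schwarz,
\[\Tr(\Gamma_t^{1/2}S_t)\le\|r_t\|+\|e_t\|\le4N\sqrt d+2N\le6N\sqrt d.\]
Lemma \ref{lem:barrier} with $\gamma=1/(12N\sqrt d)$ gives $\lambda_{\max}(T^{-1}\sum S_t)\le2\bar\sigma+1$. Applying Cauchy--Schwarz to the sum, for every $W\succeq0$ we get
\begin{equation}\label{eq:all}
\frac1T\sum\big(\|W^{1/2}r_t\|+\|W^{1/2}e_t\|\big)\le\Big(\frac{\bar\sigma}T\sum\Tr(WS_t)\Big)^{1/2}\le\sqrt{\bar\sigma(2\bar\sigma+1)\Tr W}.
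\end{equation}

\noindent\textbf{4. The scale $4u$ is acceptable.} Rescale so that $s=4u=1$, and let $\psi_t^*,r_t^*$ be the values in \eqref{eq:star} at the record of round $t$. A skip forces $\|(\Gamma_t+I/d)^{1/2}r_t^*\|>2N$. By Lemma \ref{lem:basic}(a), this has conditional probability at most $1/(4N)$. Lemma \ref{lem:mart} then bounds the number of skips by $T/N$.

In a kept round, \eqref{eq:id} and $\phi_t=e_t/N+\psi_t/n$ give
\[\sigma_t+\frac{\|\psi_t\|^2}n=\ip{\phi_t}{r_t^*}+\frac{\ip{e_t}{\psi_t^*}}N+\frac{\ip{\psi_t}{\psi_t^*}}n\le X_t+\|(\Gamma^*)^{1/2}e_t\|+\frac{\|\psi_t\|^2}{2n},\]
where $X_t=\|\Gamma_t^{1/2}r_t^*\|+\|\psi_t^*\|^2/(2n)$. Set $X_t=0$ in skipped rounds. Then $X_t\le4N$, and its conditional mean is at most $\sqrt{\pi/2}/4+1/32<0.35$. Lemma \ref{lem:mart} gives $\sum X_t\le T$. Averaging, and using \eqref{eq:all} with $W=\Gamma^*$,
\[\bar\sigma+\bar v/2\le1+(2\bar\sigma+1)/4.\]
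Thus $\bar\sigma+\bar v\le5/2$, and the scale is acceptable by \eqref{eq:id}. If $\rho>0$, the selected scale is therefore $s=2^{-j}\cdot4u$ for some integer $j\ge0$.

\medskip\noindent\textbf{5. An accepted scale generalizes.} Let $\mathcal V$ be a $1/2$-net of the unit sphere with at most $5^d$ points. For a pass at scale $s$, define in the original units
\[\Psi_t(y)=s\,\Pi_{\Gamma_t}(y/s),\qquad R_t(y)=y-\Psi_t(y).\]
These functions are determined before round $t$, and $\|\Psi_t\|\le Ns$. If $s$ is accepted, then $\bar\sigma,\bar v\le4$. So \eqref{eq:all} with $W=vv^T$ bounds the sum of $|\ip v{R_t(y_t)}|$ over kept rounds by $6Ts$. Adding the at most $T/N$ skipped rounds, for all unit $v$ we get
\begin{equation}\label{eq:emp}
\frac1T\sum_{t=1}^T\min\{|\ip v{R_t(y_t)}|,3Ns\}\le9s,\qquad
\frac1T\sum_{t=1}^T\frac{\|\Psi_t(y_t)\|^2}n\le5s^2,
\end{equation}
\begin{equation}\label{eq:freq}
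\frac1T\#\{t:|\ip v{y_t}|>2Ns\}\le\frac7N.
\end{equation}
For each $j\ge0$ and $v\in\mathcal V$, apply Lemma \ref{lem:mart} with $h+j$ to the two sums in \eqref{eq:emp} at scale $s=2^{-j}\cdot4u$. At the selected scale this yields
\begin{equation}\label{eq:pop}
\frac1T\sum_t\E_P\min\{|\ip v{R_t(y)}|,3Ns\}\lesssim(1+j)s\lesssim u,\qquad
\frac1T\sum_t\frac{\E_P\|\Psi_t(y)\|^2}n\lesssim(1+j)s^2\lesssim u^2.
\end{equation}

It remains to remove the minimum. For $v\in\mathcal V$, let $s_v$ be the largest power of two not exceeding $4u$ with $P(|\ip vy|>2Ns_v)>15/N$, if one exists. By Lemma \ref{lem:mart}, this event has empirical frequency above $7/N$. By \eqref{eq:freq}, no $s\le s_v$ is accepted. So at the selected scale, $E=\{|\ip vy|>2Ns\}$ has $P(E)\le15/N$. Then \eqref{eq:rare} gives
\[\E_P\big(|\ip v{R_t(y)}|-3Ns\big)_+\le\E_P\big[|\ip vy|1_E\big]\le16u.\]
Combine this with \eqref{eq:pop} and Jensen's inequality. The supremum of a seminorm on the sphere is at most twice its maximum on $\mathcal V$, so
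\begin{equation}\label{eq:final}
\omega(y-\hat\psi)\lesssim u,\qquad\E_P\|\hat\psi\|^2/n\lesssim u^2,\qquad\Tr\hat\Gamma\lesssim u^2.
\end{equation}
If $\rho=0$, Lemma \ref{lem:mart} gives $P(y\ne0)\le3/N$. Then \eqref{eq:rare} gives \eqref{eq:final} with $\hat\psi=0$ and $\hat\Gamma=0$.

\medskip\noindent\textbf{6. Conclusion.} The failure probabilities in steps 4 and 5 sum to less than $\eta/2$. If $dQ/dP\le K$, the bias is at most $K\omega(y-\hat\psi)$ and the variance is at most $K\E_P\|\hat\psi\|^2/n+\Tr\hat\Gamma$. Finally, $u\lesssim\cR_{1/2}(x;P)$ by Theorem \ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:public}}
By the Varshamov--Gilbert bound, there are at least $e^{d/8}$ unit vectors at mutual distance at least $1$. Put $p=K/N$. For each such vector $v$, let $P_v$ be $\cN(v,I/K^2)$ with probability $p$ and the point $0$ otherwise. Its mean is $pv$. The truncation $\psi=v1\{x\ne0\}$, $\Gamma=vv^T/N^2$ has
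\[J_{1/2}(x;\psi,\Gamma)^2\le\frac{p^2}{4K^2}+\frac pn+\frac1{N^2}\le\frac{7K}{4N^2}.\]

First run the estimator on data from $P_v$, with the fixed matrix $2I$ as its moment input. Compare this with a reference experiment in which the public records come from $P_0$, the law with $v=0$, and all private records are zero. Let $S\sim\mathrm{Bin}(n,p)$ count the nonzero private records. By the chain rule, convexity and group privacy, the Kullback--Leibler divergence of the output from the reference output is at most
\[\frac{mpK^2}2+\frac{\mu^2\E S^2}2\le\frac d{48}+3K^2\le\frac d{24}-\log2.\]
By Fano's inequality, for some $v$ the error is at least $p/2=K/(2N)$ with probability at least $2/3$.

Now move mass $\delta$ from the atom at zero to $\cN\big(0,(2I-\E_{P_v}xx^T)/\delta\big)$. The mean is unchanged and the second-moment matrix becomes $2I$. The law of the data changes by at most $(m+n)\delta$ in total variation, and the change in $J_{1/2}$ tends to zero with $\delta$. For small $\delta$, the error probability is still at least $1/2$, while Theorem \ref{thm:main} gives $0<\cR_{1/2}\le2\sqrt K/N$. \hfill$\square$

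\subsection{Proof of Theorem \ref{thm:radial}}
\textbf{1. Construction.} Let $d=k+1$, $p\le1/2$, $\tau\ge2$, $a=1/(p\sqrt k)$ and $N=k\tau$. Let $x=(a\xi,\sigma u)$, where $\xi,u,\sigma$ are independent, $\xi$ is a uniform sign, $u$ is uniform on $\{\pm k^{-1/2}\}^k$, and $\sigma$ equals $\tau$ with probability $p$ and $1$ otherwise. Take $\psi=(a\xi,u)$ on the support, $\psi=0$ elsewhere, and $\Gamma=2N^{-2}\operatorname{diag}(a^2,I_k)$. This truncation shows that
\begin{equation}\label{eq:good}
\cR_{1/2}(x;P)\lesssim\frac{p\tau}{\sqrt k}+\frac{a+1}{\sqrt n}+\frac{a+\sqrt k}N.
\end{equation}

\noindent\textbf{2. Radial truncations.} Let $\psi=wLx$ be radial with worst-case error $\Delta$, and put $r=x-\psi$. Clearly $\Delta^2\ge\Tr\Gamma$. Since $r$ is odd, $1\pm\frac12\operatorname{sign}\ip vr$ are admissible densities. Comparing the two biases gives $\Delta\ge\omega(r)/2$. We claim that $\Delta\ge1/(80\sqrt k)$. To prove it we may assume $\omega(r)\le1/(40\sqrt k)$.

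Use a superscript $0$ for the first coordinate and a prime for the other $k$. Then $\E|r^0|\le pa/40$, and $\E\|r'\|\le1/20$ by Lemma \ref{lem:basic}(a). Call $u$ good if $|r^0|\le a/2$ for all four values of $(\xi,\sigma)$, and $\|r'\|\le1/2$ for both values with $\sigma=1$. By Markov's inequality, these requirements fail with probabilities at most $1/10$ and $2/5$. So at least half of all $u$ are good.

Fix a good $u$. By linearity, $(Lx)^0=\xi\alpha+\sigma\gamma$ and $\ip u{(Lx)'}=\xi\alpha'+\sigma\gamma'$, with coefficients that do not depend on $(\xi,\sigma)$. At all four points,
\[a/2\le w\cdot(\alpha+\xi\sigma\gamma)\le3a/2.\]
As $w\ge0$, this forces $\alpha>\tau|\gamma|$. Hence $w\ge a/(4\alpha)$ when $\sigma=\tau$, and $w\le3a/\alpha$ when $\sigma=1$. When $\sigma=1$ we also have $\ip u{\psi'}\ge1/2$. Thus $\xi\alpha'+\gamma'\ge\alpha/(6a)$ for both signs, so $\gamma'\ge\alpha/(6a)$. Taking $\sigma=\tau$ and $\xi\alpha'\ge0$ now gives $\ip u{\psi'}\ge\tau/24$.

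The ellipsoid constraint implies $N^2(0,u)^T\Gamma(0,u)\ge\tau^2/576$ for every good $u$. Averaging over $u$ gives $\Tr\Gamma\ge k\tau^2/(1152N^2)=1/(1152k)$. This proves the claim.

\medskip\noindent\textbf{3. Parameters.} Let $k\ge64$ be a sixth power. With $p=1/k$, $\tau=\sqrt k$, $n=k^3$ and $\mu=2k^{-3/2}$, the bound \eqref{eq:good} is $O(1/k)$. With $p=k^{-1/2}$, $\tau=k^{1/3}$, $n=2k^{4/3}$ and $\mu=1$, it is $O(k^{-2/3})$. \hfill$\square$

\subsection{Proof of Theorems \ref{thm:ridge} and \ref{thm:glm}}
\textbf{1. Two properties.} Change coordinates so that $H=I$, and write $S_Q(\beta)=\E_Qs_\beta$ and $t=t_\kappa$. For $Q_0\in\cQ_\kappa(P)$, note that $\cQ_{\kappa/8}(Q_0)\subset\cQ_{2\kappa}(P)$. We use only the following facts.
\begin{itemize}
\item[(H1)] For $Q\in\cQ_\kappa(P)$ and $\beta\in\mathcal B_\kappa$, $\ \|\beta-S_Q(\beta)-\beta(Q)\|\le\frac18\|\beta-\beta(Q)\|$.
\item[(H2)] For $Q_0\in\cQ_\kappa(P)$ and $\beta^\circ=\beta(Q_0)$, there is a matrix $H_0$ with $\|H_0\|\le2$ such that every $Q\in\cQ_{\kappa/8}(Q_0)$ satisfies
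\[\|S_Q(\beta^\circ)+H_0(\beta(Q)-\beta^\circ)\|\le\tfrac1{40}\|S_Q(\beta^\circ)\|.\]
\end{itemize}
For ridge regression, $S_Q(\beta)=H_Q(\beta-\beta(Q))$, where $H_Q$ is the Hessian of $\mathcal L_Q$. Then (H1) follows from $\|H_Q-I\|\le\kappa$. For (H2), take $H_0=H_{Q_0}$ and use
\[\|H_Q-H_0\|\,\|H_Q^{-1}\|\le\frac{\kappa(1+\kappa)}{8(1-2\kappa)}\le\frac1{40}.\]
Under \eqref{eq:hess}, integrating the Hessian along a segment gives the inequality in (H1) with constant $1/41$, for all $Q\in\cQ_{2\kappa}(P)$. This implies (H1), and also (H2) with $H_0=I$.

\medskip\noindent\textbf{2. Privacy and upper bound.} The blocks are disjoint and contain $2^K-1\le n$ records in total, so Algorithm \ref{alg:TNR} is $\mu$-GDP. Let $\Delta_k=(\E\|\beta_k-\beta(Q)\|^2)^{1/2}$. By (H1) and Lemma \ref{lem:basic}(b),
\[\Delta_0\le\tfrac87\|S_Q(\beta(P))\|\le\tfrac87\kappa\,\omega(s_{\beta(P)})\le2\sqrt n\,t.\]
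This shows that $\mathcal B_\kappa$ is bounded, and it settles the case $t=0$.

Since $n<2^{K+1}$, Theorem \ref{thm:main} and Lemma \ref{lem:basic}(c) bound the conditional root mean squared error of $\hat g_k$ by $5\cdot2^{K-k}t$. Rounding to the net at most doubles the distance to $\beta(Q)$ and adds $t$. By (H1),
\[\Delta_k\le\Delta_{k-1}/4+11\cdot2^{K-k}t.\]
Since $2^K>(n+1)/2$, it follows that $\Delta_K\le4^{-K}\Delta_0+22t\le24t$.

\medskip\noindent\textbf{3. Lower bound.} Let $M$ be $\mu$-GDP with worst-case error $R$ over $\cQ_{2\kappa}(P)$. Fix $Q_0\in\cQ_\kappa(P)$, and put $\beta^\circ=\beta(Q_0)$ and $s=s_{\beta^\circ}$, so that $\E_{Q_0}s=0$. Let $u$ be the value of $U_{\kappa/8}(s)$ computed with $Q_0$ in place of $P$. Since $dQ_0/dP\ge7/8$, we have $U_\kappa(s)\le\frac{64}7u$. It suffices to prove $u\le128R$, and we may assume $u>0$.

We use $M$ to estimate $\theta=\E_Qs$ from $2n$ records, for $Q\in\cQ_{\kappa/8}(Q_0)$. The set $\Theta$ of possible values of $\theta$ is bounded, convex and symmetric about zero.

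On the first $n$ records, run \eqref{eq:est} with reference population $Q_0$ and a truncation within $1\%$ of the infimum. Project the result onto the closure of $\Theta$ and round it to a finite $u/100$-net inside $\Theta$. This gives $\hat\theta_1\in\Theta$ with error at most $\frac54u$. Choose $Q'\in\cQ_{\kappa/8}(Q_0)$ with $\E_{Q'}s=-\hat\theta_1$.

Independently replace each of the other $n$ records, with probability $1/2$, by a draw from $Q'$. Given $\hat\theta_1$, the resulting records are i.i.d.\ from $\bar Q=(Q+Q')/2\in\cQ_{\kappa/8}(Q_0)$, and $S_{\bar Q}(\beta^\circ)=(\theta-\hat\theta_1)/2$. Apply $M$ to them to obtain $\hat\beta$, and output $\hat\theta=\hat\theta_1-2H_0(\hat\beta-\beta^\circ)$. This estimator is $\mu$-GDP, and
\[\theta-\hat\theta=2\big[S_{\bar Q}(\beta^\circ)+H_0(\beta(\bar Q)-\beta^\circ)\big]+2H_0\big(\hat\beta-\beta(\bar Q)\big).\]
By (H2), its error is at most $u/32+4R$. By Theorem \ref{thm:main} and Lemma \ref{lem:basic}(c), every $\mu$-GDP estimator on $2n$ records has worst-case error at least $u/16$. Hence $u\le128R$. Taking the supremum over $Q_0$ gives $t\le1200R$. \hfill$\square$

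\section{Proofs of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma \ref{lem:basic}}
For (a), take $g\sim\cN(0,I)$. Then $\|W^{1/2}f\|=\sqrt{\pi/2}\,\E_g|\ip{W^{1/2}g}f|$ and $\E\|W^{1/2}g\|\le\sqrt{\Tr W}$.

For (b), homogeneity follows by passing from $(\psi,\Gamma)$ to $(a\psi,a^2\Gamma)$. Given two truncations, put $t_i=\sqrt{\Tr\Gamma_i}$. By Cauchy--Schwarz, $\psi_1+\psi_2$ is a truncation with matrix $(t_1+t_2)(\Gamma_1/t_1+\Gamma_2/t_2)$, whose trace is $(t_1+t_2)^2$. The triangle inequality follows from Minkowski's inequality. Taking $\psi=0$ gives $U_\kappa\le\kappa\omega$. The other bound follows from $\omega(f)\le\omega(f-\psi)+\omega(\psi)$ and $\omega(\psi)\le\min\{N\sqrt{\Tr\Gamma},(\E_P\|\psi\|^2)^{1/2}\}$.

For (c), keep $\psi$ and multiply $\Gamma$ by $(n/n')^2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:factor}}
Let $u_1,\dots,u_k$ lie in the support of the law of $\phi$. Semidefinite duality, with a strictly feasible primal, gives
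\[S:=\min\{\Tr W:W\succeq u_ju_j^T\ \forall j\}=\max\Big\{\sum_ju_j^TY_ju_j:\ Y_j\succeq0,\ \sum_jY_j=I\Big\}.\]
Take optimal $Y_j$. Let $E_j=\{\|\phi-u_j\|<\epsilon\}$ and $f=\sum_jY_ju_j1_{E_j}/P(E_j)$. For a unit vector $v$,
\[\E_P|\ip vf|\le\sum_j(v^TY_jv)^{1/2}(u_j^TY_ju_j)^{1/2}\le\sqrt S.\]
Also $\E_P\ip\phi f\to S$ as $\epsilon\to0$. The hypothesis gives $S\le\kappa\sqrt S$, so $S\le\kappa^2$.

By compactness, a single $W$ with $\Tr W\le\kappa^2$ dominates $uu^T$ for every $u$ in the support. Thus $\phi=W^{1/2}a_0$ almost surely with $\|a_0\|\le1$, where $a_0$ is obtained from the pseudoinverse of $W^{1/2}$. Take $\Lambda=\kappa^{-1}[W^{1/2},0]$ and $a=(a_0,\sqrt{1-\|a_0\|^2})$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:barrier}}
Let $\Phi(A)=\min_{\alpha>\lambda_{\max}(A)}\{\alpha+\Tr(\alpha I-A)^{-1}\}$. Then $\Phi(0)=2\sqrt d$ and $\Phi\ge\lambda_{\max}$. The minimizer for $A_t$ is $\alpha_t$. Put $G=\Gamma_t^{1/2}$ and $X=\gamma G^{1/2}S_tG^{1/2}$. The hypothesis gives $0\preceq X\preceq I/2$, so $\alpha_tI-A_{t+1}\succ0$ and
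\[(\alpha_tI-A_{t+1})^{-1}=G^{1/2}(I-X)^{-1}G^{1/2}\preceq G+2\gamma GS_tG.\]
Hence $\Phi(A_{t+1})\le\Phi(A_t)+2\gamma\Tr(\Gamma_tS_t)$. Sum over $t$ and divide by $\gamma$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:mart}}
By convexity, the conditional means of $e^{X_t/L}$ and $e^{-X_t/L}$ are at most $e^{2m_t/L}$ and $e^{-m_t/(2L)}$. Apply Markov's inequality to the two resulting supermartingales. \hfill$\square$

\end{document}
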